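\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\runs}{\mathrm{runs}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\hC}{\widehat{C}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Volume Optimality in Conformal Prediction\\ with a Single Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction guarantees coverage for every distribution. \citet{gao2025} showed that on the real line it can also match the volume of the best union of $k$ intervals with coverage $1-\alpha+\epsilon$, for a slack $\epsilon$ of order $\sqrt{(k+\log n)/n}$. Their score is built for one value of $k$ and one value of $\alpha$. We construct a single conformity score, with no tuning parameter and computable in $O(n\log^2 n)$ time, which with probability $1-\delta$ achieves the slack
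$$O\left(\sqrt{\alpha\,\big(k\log(e/\alpha)+\log(1/\delta)\big)/n}\right)$$
for all $k$ and all $\alpha$ simultaneously. We also prove a matching lower bound for $k\ge2$ and $\alpha\le1/3$, which applies to methods that know $k$, $\alpha$ and $\delta$ and may output sets of any shape. The main tool is a submodular penalty that controls the sampling error of every union of sample spacings and loses no logarithmic factor on unions of $k$ intervals. With an estimated conditional CDF, the same algorithm gives approximate conditional coverage and conditional restricted volume optimality at all levels at once.
\end{abstract}

\section{Introduction}

Conformal prediction turns any score function into a prediction set $\hC$ that contains a future observation with probability at least $1-\alpha$ \citep{vovk2005}. The coverage does not depend on the quality of the score, but the Lebesgue measure $\vol(\hC)$ does.

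\citet{gao2025} proved that a distribution-free method cannot compete in volume with all measurable sets. They proposed competing with the class $\calC_k$ of unions of at most $k$ intervals, that is, with
$$\opt_k(P,t)=\inf\{\vol(C): C\in\calC_k,\ P(C)\ge t\},$$
where the infimum of the empty set is $\infty$. Their main theorem concerns $2n$ i.i.d.\ observations from an arbitrary $P$ on $\R$. Given $k$, $\alpha$, a discretization $\gamma$, and $\delta\gg\sqrt{(k+\log n)/n}$ with $3\delta+\gamma+1/n\le\alpha$, a dynamic program with running time $O(n^3k/\gamma)$ yields a conformal set such that
\begin{equation}\label{eq:old}
\vol(\hC)\le\opt_k\left(P,\,1-\alpha+1/n+4\delta+\gamma\right)\quad\text{with probability at least }1-2\delta.
\end{equation}

This guarantee needs $n\gtrsim k/\alpha^2$ samples and has no accompanying lower bound. The user must choose $k$, although the best choice depends on $P$. The score is also tied to one $\alpha$, and its other level sets carry no volume guarantee. The last point is not easy to repair, since optimal unions of $k$ intervals at different levels are not nested.

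\medskip
\noindent{\bf Question:} {\em What is the smallest slack with which a distribution-free method can compete with $\calC_k$, and can one efficiently computable score attain it for all $k$ and all $\alpha$?}

\subsection{Our Results}

The answer is expressed through the rate
$$\rho_k=\rho_k(\alpha,\delta)=\sqrt{\frac{\alpha\,\big(k\log(e/\alpha)+\log(1/\delta)\big)}{n}}.$$

\paragraph{A Lower Bound.} For $k\ge2$ and $\alpha\le1/3$, every method needs slack of order $\min\{\alpha,\rho_k\}$ to succeed with probability $1-\delta$, whatever the shape of its output. Theorem~\ref{thm:lower} gives the precise statement.

\paragraph{One Score for All $k$ and All $\alpha$.} Our main result, Theorem~\ref{thm:main}, gives a score that takes only the data as input, is computed in $O(n\log^2n)$ time, and attains slack $O(\rho_k)$ for all $k$ and $\alpha$ on one event. Thus nestedness and adaptation to $k$, $\alpha$ and $\delta$ together cost only a constant factor. The slack is never of larger order than in \eqref{eq:old}, and at fixed confidence it is nontrivial as soon as $n\gtrsim(k/\alpha)\log(e/\alpha)$.

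The sets may have more than $k$ components, which is unavoidable for a score that serves all levels (Remark~\ref{rem:components}). If $k$ and $\alpha$ are fixed and the output must belong to $\calC_k$, the same slack is attainable (Proposition~\ref{prop:proper}).

\paragraph{A Submodular Confidence Bound.} The score comes from an upper confidence bound on probabilities that is valid for all unions of sample spacings, has the optimal width on $\calC_k$, and is submodular (Theorem~\ref{thm:dev} and Lemma~\ref{lem:size}). The first two properties give adaptation to $k$. The third gives nested sets and a fast algorithm.

\subsection{Paper Organization}

Section~\ref{sec:unsup} treats label-only data, and Section~\ref{sec:sup} adds covariates. Appendix~\ref{sec:related} compares the results with earlier work and identifies the techniques we borrow. The proofs are in Appendix~\ref{sec:proofs}. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants unless stated otherwise. Running times count operations on real numbers, including square roots and logarithms.

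\section{Unsupervised Setting}\label{sec:unsup}

\subsection{A Lower Bound for Restricted Volume Optimality}

Let $Y_1,\dots,Y_{2n},Y_{2n+1}$ be i.i.d.\ from a distribution $P$ on $\R$. A prediction set $\hC$ is a jointly measurable, possibly randomized, subset of $\R$ computed from $Y_1,\dots,Y_{2n}$. Its coverage given the data is $P(\hC)$, and its marginal coverage is $\PP(Y_{2n+1}\in\hC)=\E P(\hC)$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $0<\alpha\le1/3$, $0<\delta\le1/20$ and $\epsilon\ge0$. Suppose that for every $P$,
$$\vol(\hC)\le\opt_k(P,1-\alpha+\epsilon)\quad\text{with probability at least }1-\delta,$$
and that one of the following holds:
\begin{enumerate}
\item[(a)] for every $P$, $P(\hC)\ge1-\alpha-\epsilon$ with probability at least $1-\delta$;
\item[(b)] for every $P$, $\PP(Y_{2n+1}\in\hC)\ge1-\alpha$, and $\delta\le1/(1600n)$.
\end{enumerate}
Then, for a universal constant $c_0>0$,
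$$\epsilon\ge c_0\min\left\{\alpha,\ \sqrt{\frac{\alpha\,\big((k-1)\log(e/\alpha)+\log(1/\delta)\big)}{n}}\right\}.$$
\end{theorem}

Some restriction on $\delta$ is needed in (b). A method can output $\R$ with probability $\delta/2$ and otherwise work at miscoverage $\alpha/(1-\delta/2)$. This familiar kind of randomization keeps marginal coverage and hides any slack much smaller than $\alpha\delta$.

\subsection{A Submodular Confidence Bound}

Fix an integer $N\ge1$. Form a binary tree whose root is $[N]=\{1,\dots,N\}$, at depth $0$, by splitting each node $I$ with $|I|\ge2$ into its first $\lfloor|I|/2\rfloor$ and its last $\lceil|I|/2\rceil$ elements. For an internal node $I$, set $\phi_I(0)=\phi_I(|I|)=0$ and
$$\phi_I(x)=1+\sqrt{\frac{m}{\log(4|I|/m)}},\qquad m=\min\{x,|I|-x\},\quad 0<x<|I|.$$
The \emph{tree penalty} of $D\subset[N]$ is
$$\Phi(D)=\sum_{I\text{ internal}}\phi_I(|D\cap I|).$$

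The function $\psi(u)=\sqrt{u/\log(4/u)}$ is increasing on $(0,1/2]$, and on that range
$$\psi''(u)=\frac{\psi(u)}{4u^2}\left(\frac{3}{\log^2(4/u)}-1\right)<0.$$
Since $\phi_I(x)=1+\sqrt{|I|}\,\psi(m/|I|)$ for $0<x<|I|$, each $\phi_I$ is concave on $[0,|I|]$. Hence $\Phi$ is submodular: $\Phi(A\cup B)+\Phi(A\cap B)\le\Phi(A)+\Phi(B)$.

The spacings of a uniform sample are uniformly distributed on a simplex. The next theorem shows that $\Phi$ controls all their subset sums at once. For a vector $p$ we write $p(D)=\sum_{i\in D}p_i$.

\begin{theorem}\label{thm:dev}
Let $p$ be uniform on the probability simplex in $\R^N$, and let $z\ge1$. With probability at least $1-e^{-z}$,
$$\big|Np(D)-|D|\big|\le200\,\Phi(D)+13\sqrt{z|D|}+40z\qquad\text{for all }D\subset[N].$$
\end{theorem}

A \emph{run} of $D$ is a maximal set of consecutive integers in $D$. The penalty is small when there are few runs.

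\begin{lemma}\label{lem:size}
Let $k\ge1$ and $m>0$. Suppose numbers $x_I\in[0,|I|]$ are attached to the internal nodes so that, at each depth, at most $2k$ of them are nonzero and their sum is at most $m$. Then
$$\sum_I\phi_I(x_I)\lesssim\sqrt{km\log(e+N/m)}+k\log(e+N/m).$$
In particular, this bounds $\Phi(D)$ if $|D|\le m$ and either $D$ or $[N]\setminus D$ has at most $k$ runs.
\end{lemma}

For example, sets with $k$ runs have $\Phi(D)\lesssim\sqrt{kN}$ when $k\le N$, so the two statements recover the VC rate with no logarithm.

\subsection{Ordering the Spacings}\label{sec:order}

Suppose $N$ cells have lengths $\ell_1,\dots,\ell_N\ge0$, and deleting a set $D$ of cells has a cost $c(D)\ge0$, where $c$ is submodular and $c(\emptyset)=0$. We want one deletion order that removes any given amount of length at nearly the least cost. Let $K=1+\max_ic(\{i\})$. For $s\ge0$, let $D(s)$ be the smallest minimizer of $c(D)-s\,\ell(D)$. It exists because the minimizers of a submodular function are closed under intersection. The order is constructed as follows.

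\begin{enumerate}
\item Take as knots the number $0$ and the numbers $K/\ell_i$ with $\ell_i>0$. Divide each gap between consecutive knots into $\lceil NK\rceil$ equal steps, giving a grid $0=s_0<\dots<s_\nu$.
\item Sort the cells by the first $t$ for which $i\in D(s_t)$, breaking ties from left to right. Cells that never enter come last.
\item For $j=0,\dots,N$, let $D_j$ consist of the first $j$ cells.
\end{enumerate}

The sets $D(s)$ can make large jumps, and the tie-breaking rule interpolates across them. The price of this interpolation is the \emph{splitting defect}
$$\Delta(m)=\max\big\{c(A\cup G_1)+c(A\cup G_2)-c(A)-c(A\cup G_1\cup G_2)\big\}.$$
The maximum is over disjoint sets $A,G_1,G_2$ such that $|G_1|\le m$ and $G_1$ lies entirely to the left of $G_2$.

\begin{proposition}\label{prop:order}
For every $H\subset[N]$ there is a $j$ such that
$$\ell(D_j)\ge\ell(H)\qquad\text{and}\qquad c(D_j)\le c(H)+K+\Delta(j).$$
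The order can be computed in $O(N\log^2N)$ time if $c(D)=|D|+200\,\Phi(D)$, and in $O(N\log N)$ time if $c(D)=|D|+\lambda\,\runs(D)$ with $0\le\lambda\le N+2$.
\end{proposition}

\subsection{Conformalizing the Order}

Sort the first half of the data as $Y_{(1)}\le\dots\le Y_{(n)}$, and let $N=n-1$. The cells are $J_i=[Y_{(i)},Y_{(i+1)}]$, with lengths $\ell_i$. Apply Section~\ref{sec:order} with $c(D)=|D|+200\,\Phi(D)$, and define
\begin{equation}\label{eq:score}
S_j=\bigcup_{i\notin D_j}J_i,\qquad q(y)=\sum_{j=0}^N\mathbb{I}\{y\in S_j\}.
\end{equation}
The sets $S_j$ decrease, and $\{q>j\}=S_j$. Let $q_1\le\dots\le q_n$ be the sorted values of $q(Y_{n+1}),\dots,q(Y_{2n})$, and let $q_0=-\infty$. The split conformal sets are
$$\hC_\alpha=\{y:q(y)\ge q_{\lfloor(n+1)\alpha\rfloor}\},\qquad\alpha\in(0,1).$$

\begin{theorem}\label{thm:main}
The score \eqref{eq:score} can be computed in $O(n\log^2n)$ time. There is a universal constant $C_0$ such that the following hold for every $n\ge2$, every distribution $P$ on $\R$ and every $\delta\in(0,1)$.
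\begin{enumerate}
\item Coverage: $\PP(Y_{2n+1}\in\hC_\alpha)\ge1-\alpha$ for every $\alpha$.
\item Restricted volume optimality: with probability at least $1-\delta$,
$$\vol(\hC_\alpha)\le\inf_{k\ge1}\ \opt_k\big(P,\,1-\alpha+C_0\rho_k(\alpha,\delta)\big)\qquad\text{for all }\alpha\in(0,1).$$
\item Coverage given the data: on the same event, $P(\hC_\alpha)\ge1-\alpha-C_0\rho_1(\alpha,\delta)$ for all $\alpha$ with $C_0\rho_1(\alpha,\delta)\le\alpha$.
\end{enumerate}
\end{theorem}

Any slack larger than $\alpha$ is attained by $\hC=\R$. So for $k\ge2$, under either coverage requirement of Theorem~\ref{thm:lower} and in its range of parameters, the minimax slack is of order $\min\{\alpha,\rho_k\}$.

\begin{remark}
The score also adapts to smoothness. Suppose $P$ has an $s$-H\"older density $f$ on $[0,1]$, for any $s>0$, and let constants depend on $s$ and the H\"older norm. There is a piecewise polynomial $f_m$ with $m$ pieces and degree at most $s$ such that $\|f-f_m\|_1=O(m^{-s})$. Among subsets of $[0,1]$ of a given volume, $\int_Cf_m$ is maximized by a union of $O(m)$ intervals, and this union has probability within $\|f-f_m\|_1$ of the largest possible. Take $m\asymp n^{1/(2s+1)}$ and $\delta=1/n$. Then $\hC_\alpha$ competes with \emph{all} measurable sets with slack $O(n^{-s/(2s+1)})$. \citet[Appendix C]{gao2025} obtain this rate up to logarithmic factors, with $k$ chosen according to $s$.
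\end{remark}

\begin{remark}\label{rem:components}
A nested family inside a fixed class $\calC_k$ cannot compete at all levels with vanishing slack, even against single intervals. For $i=1,\dots,k+1$, spread mass $w_i\propto4^i$ uniformly on an interval $B_i$ of length $16^i$, with gaps longer than $16^{k+1}$ between the intervals. A set of volume at most $16^i$ collects less than $w_i/3$ from earlier intervals and at most $w_i/4$ from later ones. If its mass is at least $w_i-w_1/3$, it must therefore meet $B_i$. If such sets for $i=1,\dots,k+1$ are nested, the largest meets every $B_i$ and is too short to bridge a gap. It has more than $k$ components.
\end{remark}

At one prescribed level, the number of components can be controlled.

\begin{proposition}\label{prop:proper}
Given $k$, $\alpha$ and $\delta$, one can compute in $O(kn^2)$ time a split conformal set $\hC\in\calC_k$ with marginal coverage at least $1-\alpha$, such that $\vol(\hC)\le\opt_k(P,1-\alpha+C_0\rho_k)$ with probability at least $1-\delta$.
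\end{proposition}

\section{Supervised Setting}\label{sec:sup}

\subsection{Problem Setting}

Now let $(X_i,Y_i)$, $i\le2n+1$, be i.i.d.\ on $\mathcal X\times\R$, and let $F_x$ be the conditional law of $Y$ given $X=x$. Following \citet{chernozhukov2021} and \citet{gao2025}, we start from an estimate $\widehat F_x$ fitted on the first $n$ pairs. We condition on these pairs throughout the section, including in the next assumption, which otherwise is the one used by \citet{gao2025}.

\begin{assumption}\label{as:F}
Let $k\ge1$ and $\eta\in(0,1)$. Call $x$ \emph{good} if $\sup_{C\in\calC_k}|\widehat F_x(C)-F_x(C)|\le\eta$. The covariate $X_{2n+1}$ is good with probability at least $1-\eta$.
\end{assumption}

Choose a grid size $L\ge3$, and let $N=L-2$. Let $y_i(x)$ be the $i/L$ quantile of $\widehat F_x$, and take the cells $[y_i(x),y_{i+1}(x)]$, $i\in[N]$. Apply Section~\ref{sec:order} with $c(D)=|D|+(L\eta/k)\,\runs(D)$ to obtain sets $D_j(x)$. Let $S_j(x)$ be the union of the cells outside $D_j(x)$, and define
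$$u_j(x)=\frac{c(D_j(x))+2}{L},\qquad q(y,x)=\min\{u_j(x):y\notin S_j(x)\}.$$
The minimum exists because $S_N(x)=\emptyset$. With $q_1\le\dots\le q_n$ the sorted scores of the second half and $q_0=-\infty$, set
$$\hC_\alpha(x)=\big\{y:q(y,x)\ge\min\{\alpha,\,q_{\lfloor(n+1)\alpha\rfloor}\}\big\}.$$

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:sup}
Given the quantiles, $q(\cdot,x)$ is computed in $O(L\log L)$ time. Under Assumption~\ref{as:F}, the following hold.
\begin{enumerate}
\item Marginal coverage: $\PP(Y_{2n+1}\in\hC_\alpha(X_{2n+1}))\ge1-\alpha$ for every $\alpha$.
\item Approximate conditional coverage: $F_x(\hC_\alpha(x))\ge1-\alpha-\eta$ for all good $x$ and all $\alpha$.
\item Conditional restricted volume optimality: for each $\delta\in(0,1)$, with probability at least $1-\delta$, for all good $x$ and all $\alpha$,
$$\vol(\hC_\alpha(x))\le\opt_k\left(F_x,\ 1-\alpha+\Big(4+\frac3k\Big)\eta+\frac{2k+2}{L}+C_0\rho_1(\alpha,\delta)\right).$$
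\end{enumerate}
\end{theorem}

The corresponding theorem of \citet{gao2025} treats one level, takes $O(L^3k/\gamma)$ time per covariate, loses $3\eta$ in conditional coverage, and has volume slack $4\eta+\gamma+1/n$ for $\eta\gtrsim\sqrt{(\log n)/n}$. Theorem~\ref{thm:sup} improves the first three features. It does not improve the dependence of the volume slack on $\eta$, and its sets need not lie in $\calC_k$. Both methods take $k$ and $\eta$ as inputs.

\section{Conclusion}

On the real line, one conformity score computed in near-linear time competes with unions of $k$ intervals at every coverage level, and its slack is minimax optimal for $k\ge2$ and $\alpha\le1/3$. For $k=1$ our upper and lower bounds differ by a factor of order at most $\sqrt{\log(e/\alpha)}$. The constant $200$ has not been optimized, and we make no claim about performance at small sample sizes. Marginal coverage holds for any value of that constant. It remains open to adapt to $k$ from a black-box conditional CDF estimate, and to find penalties with the same properties for multivariate responses.

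\begin{thebibliography}{99}

\bibitem[Bach(2011)]{bach2011} F.~Bach. Shaping level sets with submodular functions. \emph{NeurIPS}, 2011. arXiv:1012.1501.

\bibitem[Barron et~al.(1999)]{barron1999} A.~Barron, L.~Birg\'e, and P.~Massart. Risk bounds for model selection via penalization. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021} V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu. Distributional conformal prediction. \emph{PNAS}, 118(48), 2021.

\bibitem[Cl\'emen\c{c}on and Thomas(2018)]{clemencon2018} S.~Cl\'emen\c{c}on and A.~Thomas. Mass volume curves and anomaly ranking. \emph{Electronic Journal of Statistics}, 12, 2018.

\bibitem[Davies and Kovac(2004)]{davies2004} P.~L. Davies and A.~Kovac. Densities, spectral densities and modality. \emph{Annals of Statistics}, 32, 2004.

\bibitem[Gao et~al.(2025)]{gao2025} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

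\bibitem[Gibbs and Tibshirani(2025)]{gibbs2025} I.~Gibbs and R.~J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

\bibitem[Goix et~al.(2015)]{goix2015} N.~Goix, A.~Sabourin, and S.~Cl\'emen\c{c}on. On anomaly ranking and excess-mass curves. \emph{AISTATS}, 2015. arXiv:1502.01684.

\bibitem[Gollapudi et~al.(2026)]{gollapudi2026} S.~Gollapudi, K.~Kollias, K.~Munagala, and A.~Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.

\bibitem[Gupta et~al.(2022)]{gupta2022} C.~Gupta, A.~K. Kuchibhotla, and A.~Ramdas. Nested conformal prediction and quantile out-of-bag ensemble methods. \emph{Pattern Recognition}, 127, 2022.

\bibitem[Hochbaum(2001)]{hochbaum2001} D.~S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. \emph{Journal of the ACM}, 48, 2001.

\bibitem[Lei et~al.(2013)]{lei2013} J.~Lei, J.~Robins, and L.~Wasserman. Distribution-free prediction sets. \emph{JASA}, 108, 2013.

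\bibitem[Li et~al.(2001)]{li2001} Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34, 2006.

\bibitem[M\"uller and Sawitzki(1991)]{muller1991} D.~W. M\"uller and G.~Sawitzki. Excess mass estimates and tests for multimodality. \emph{JASA}, 86, 1991.

\bibitem[Ohn(2026)]{ohn2026} I.~Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

\bibitem[Okoroafor et~al.(2025)]{okoroafor2025} P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem[Scott and Nowak(2006)]{scott2006} C.~Scott and R.~Nowak. Learning minimum volume sets. \emph{JMLR}, 7, 2006.

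\bibitem[Srinivas(2025)]{srinivas2025} V.~Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

\bibitem[Topkis(1978)]{topkis1978} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.

\bibitem[Vovk et~al.(2005)]{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Zhang et~al.(2026)]{zhang2026} Z.~Zhang, Z.~Wang, Y.~Shi, and Y.~Yan. Beyond unimodality: Length-minimizing ordinal conformal prediction sets with controlled fragmentation. arXiv:2612.20524, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Comparison to \citet{gao2025}.} This is the closest work. The benchmark $\opt_k$, the measurement of suboptimality as coverage slack, and Assumption~\ref{as:F} come from it. For fixed $k$ and $\alpha$, the rate $\rho_k$ could also be reached by combining their approach with relative VC inequalities such as those of \citet{li2001}. That route gives a different score for each $k$ and $\alpha$. The contributions here are the lower bound, the submodular confidence bound, and the single fast score that results from it.

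\paragraph{Comparison to \citet{scott2006}.} They learn a minimum volume set at one mass level and adapt to complexity by structural risk minimization, including with penalties on dyadic trees. Their bounds contain logarithmic factors in $n$, and the sets for different levels need not be nested.

\paragraph{Comparison to work on all levels at once.} \citet{goix2015} and \citet{clemencon2018} learn nested families for anomaly ranking under assumptions on a density. For ordinal labels, \citet{zhang2026} note that optimal unions of intervals are not nested and take cumulative unions. Their length optimality theorem concerns the regions before this step. In binary prediction, omniprediction gives one predictor that competes with a fixed class at all thresholds, at the VC rate up to logarithmic factors \citep{okoroafor2025,gibbs2025}.

\paragraph{Other Related Work.} \citet{lei2013} and \citet{ohn2026} prove volume guarantees under smoothness and margin conditions, the latter with minimax lower bounds for conditional sets. \citet{srinivas2025} studies efficiency in an online model.

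Several of our ingredients are standard. The objective $c(D)-s\,\ell(D)$ is a penalized excess mass criterion \citep{muller1991}. Monotonicity of parametric submodular minimizers is due to \citet{topkis1978}, and \citet{bach2011} uses submodular penalties to shape level sets. \citet{gollapudi2026} obtain nested conformal subgraphs from parametric cuts. Bisection on the parameter follows the idea of \citet{hochbaum2001}. The penalty on runs in Section~\ref{sec:sup} is the level-set form of the taut string \citep{davies2004}. The passage from nested sets to scores is that of \citet{gupta2022}. The proof of Theorem~\ref{thm:dev} begins with a union bound over subtrees, as in model selection \citep{barron1999}, and then chains along subtrees that depend on the set. The factor $\log(e/\alpha)$ in the lower bound comes from sparse alternatives, as in \citet{massart2006}.

\section{Proofs}\label{sec:proofs}

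\subsection{Proof of Theorem \ref{thm:lower}}

We may assume $\epsilon\le\alpha/2$. Put $\beta=\alpha-\epsilon\ge\alpha/2$. We show that $\epsilon\gtrsim\alpha\eta$ for each of
$$\eta=\min\left\{\frac13,\sqrt{\frac{\log(1/\delta)}{132n\alpha}}\right\}\qquad\text{and, if }k\ge2,\qquad\eta=\min\left\{\frac13,\sqrt{\frac{(k-1)\log b}{200n\alpha}}\right\},$$
where $b=\lfloor2/(3\alpha)\rfloor\ge2$. This suffices because $\log b\gtrsim\log(e/\alpha)$. Both values satisfy $\eta\ge1/(10\sqrt n)$, so in case (b) we have $\sqrt\delta\le\eta/4$.

\paragraph{The confidence term.} Let $P_0$ and $P_1$ spread mass $2\alpha$ and $2\alpha(1+\eta)$, respectively, uniformly on $[0,1]$, and put the remaining mass at $0$. With $v=1-\beta/(2\alpha)$ we have $P_0([0,v])=1-\beta$. So the event $\mathcal E=\{\vol(\hC)\le v\}$ has probability at least $1-\delta$ under $P_0$.

Write $dP_1/dP_0=1+\xi$. Then $|\xi|\le1$, $\E_0\xi=0$, and $\E_0\xi^2=2\alpha\eta^2/(1-2\alpha)\le6\alpha\eta^2$. Hence $\E_0(1+\xi)^4\le1+11\E_0\xi^2\le e^{66\alpha\eta^2}$. By H\"older's inequality, the probability of $\mathcal E^c$ under $P_1$ is at most
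$$\delta^{3/4}\big(e^{132n\alpha\eta^2}\big)^{1/4}\le\sqrt\delta.$$
On $\mathcal E$ we have $P_1(\hC^c)\ge(1+\eta)\beta$. In case (a), since $\sqrt\delta+\delta<1$, this gives $\alpha+\epsilon\ge(1+\eta)\beta$. In case (b), it gives $\alpha\ge(1-\eta/4)(1+\eta)\beta\ge(1+\eta/2)\beta$. In both cases $\epsilon\ge\beta\eta/2$.

\paragraph{The complexity term.} Let $g=k-1\ge1$. Divide $[0,1]$ into $g$ groups of $b$ bins, each bin of length $1/(gb)$. For $\theta\in[b]^g$, call bin $\theta_j$ of group $j$ \emph{light}. Let $d=\beta b/(1-\eta)\le1$. The distribution $P_\theta$ has density $(1-\eta)d$ on the light bins, density $d$ on the other bins, and its remaining mass at $0$. The light bins have total volume $1/b$ and total mass $\beta$. Removing their interiors from $[0,1]$ leaves at most $k$ intervals, so $\opt_k(P_\theta,1-\beta)\le1-1/b$.

Draw $\theta$ uniformly. The event $\mathcal E=\{\vol(\hC)\le1-1/b\}$ has probability at least $1-\delta$. On $\mathcal E$, let $Z$ be the leftmost part of $[0,1]\setminus\hC$ of volume $1/b$. Off $\mathcal E$, let $Z=[0,1/b]$. Let $x_{ji}\in[0,1]$ be the fraction of bin $i$ of group $j$ covered by $Z$, so that $\sum_{j,i}x_{ji}=g$. Put $W=g^{-1}\sum_jx_{j\theta_j}$. On $\mathcal E$,
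\begin{equation}\label{eq:miss}
P_\theta(\hC^c)\ge\frac db\,(1-\eta W)\ge\beta\big(1+\eta(1-W)\big).
\end{equation}

The mutual information $\mathcal I$ between $\theta$ and $(x_{ji})$ satisfies
$$\mathcal I\le2n\max_{\theta,\theta'}\mathrm{KL}(P_\theta\|P_{\theta'})=\frac{2nd\eta}{b}\log\frac1{1-\eta}\le5n\alpha\eta^2\le\frac{g\log b}{40}.$$
If $\theta$ were independent of $(x_{ji})$, the inequality $b^x\le1+(b-1)x$ on $[0,1]$ would give $\E\,b^{gW}\le e^{g(1-1/b)}$. Apply the Donsker--Varadhan inequality $\E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\E_{\mu'}e^f$, with $\mu$ the joint law, $\mu'$ the product of its marginals, and $f=gW\log b$. This yields
$$\E W\le\frac1{40}+\frac{1-1/b}{\log b}\le\frac1{40}+\frac1{2\log2}<\frac34.$$

In case (a), Markov's inequality gives $\PP(W\le7/8)\ge1/7>2\delta$. With positive probability, then, $W\le7/8$, $\mathcal E$ holds, and $P_\theta(\hC^c)\le\alpha+\epsilon$. By \eqref{eq:miss}, $\epsilon\ge\beta\eta/16$. In case (b), taking expectations in \eqref{eq:miss} gives $\alpha\ge\beta(1+\eta/4)-2\beta\delta$. Since $\delta\le\eta^2/16\le\eta/48$, we get $\epsilon\ge\beta\eta/8$. \qed

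\subsection{Proof of Theorem \ref{thm:dev}}

By a \emph{subtree} we mean a possibly empty set $T$ of internal nodes that is closed under taking ancestors. Splitting the nodes of $T$ partitions $[N]$ into $|T|+1$ blocks, and we call this partition $\Pi(T)$. For $g\in\R^N$, put $X(g)=\sum_ig_i(Np_i-1)$ and $\|g\|_2^2=\sum_ig_i^2$. Our task is to bound $|X(\mathbb I_D)|$.

\paragraph{Step 1: functions constant on the blocks of a subtree.} We claim that with probability at least $1-e^{-z}$, for every subtree $T$ and every $g$ that is constant on the blocks of $\Pi(T)$ and satisfies $\|g\|_\infty\le1$,
\begin{equation}\label{eq:bern}
|X(g)|\le13\,\|g\|_2\sqrt{\max\{|T|,z\}}+40\max\{|T|,z\}.
\end{equation}

Write $p_i=E_i/\sum_jE_j$ with independent standard exponential variables, and let $\Gamma_B=\sum_{i\in B}E_i$. Chernoff's bound for either tail of $\Gamma_B$ at the point $u|B|$ is $\exp(-|B|(u-1-\log u))$, and $u-1-\log u\ge(\sqrt u-1)^2$. Hence $\zeta_B=(\sqrt{\Gamma_B}-\sqrt{|B|})^2$ satisfies $\PP(\zeta_B>v)\le2e^{-v}$, and so $\E e^{\zeta_B/2}\le3$. The blocks of a partition give independent variables, and there are at most $4^r$ subtrees with $r$ nodes. Therefore
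$$\sum_{B\in\Pi(T)}\zeta_B\le8|T|+2z\quad\text{for all nonempty }T,$$
except with probability at most $\sum_{r\ge1}4^r3^{r+1}e^{-4r-z}\le e^{-z}$.

The vector $(\sqrt{Np(B)})_B$ is the vector $(\sqrt{\Gamma_B})_B$ rescaled to have the same norm as $(\sqrt{|B|})_B$. By the triangle inequality, this rescaling at most doubles the distance to $(\sqrt{|B|})_B$. So $d_B=\sqrt{Np(B)}-\sqrt{|B|}$ satisfies
$$\sum_{B\in\Pi(T)}d_B^2\le32|T|+8z\le40\max\{|T|,z\}.$$
This also holds for $T=\emptyset$, where the sum is zero. Finally, $X(g)=\sum_Bg_B(2\sqrt{|B|}\,d_B+d_B^2)$, and the Cauchy--Schwarz inequality gives \eqref{eq:bern}. The rest of the proof is deterministic.

\paragraph{Step 2: a chain of subtrees adapted to $D$.} Fix $D$ and put $f_I=\phi_I(|D\cap I|)$. Then $f_I>1$ if $I$ meets both $D$ and its complement, and $f_I=0$ otherwise. For $h=0,1,2,\dots$, let
$$T_h=\{I\text{ internal}:f_J>2^h\text{ for every node }J\supseteq I\}.$$
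These subtrees decrease and are eventually empty. Let $g_h$ be obtained by averaging $\mathbb I_D$ over each block of $\Pi(T_h)$. Since $T_0$ consists of all nodes that meet both $D$ and its complement, $g_0=\mathbb I_D$. We claim that
\begin{equation}\label{eq:energy}
\|g_h-g_{h+1}\|_2^2\le16\cdot4^h\,|T_h|.
\end{equation}

Let $J$ be a block of $\Pi(T_{h+1})$. If $J\notin T_h$, then $g_h=g_{h+1}$ on $J$. Suppose $J\in T_h$, and let $r\ge1$ be the number of nodes of $T_h$ contained in $J$. All strict ancestors of $J$ belong to $T_{h+1}$ and $J$ does not, so $f_J\le2^{h+1}$.

Replacing $D$ by its complement only changes the sign of $g_h-g_{h+1}$, so we may assume $m=|D\cap J|\le|J|/2$. Put $u=m/|J|$. A child has at least a third of the size of its parent, so the blocks of $\Pi(T_h)$ inside $J$ have size at least $3^{-r}|J|$. Thus $0\le g_h\le\min\{1,3^ru\}$ on $J$. As $g_{h+1}$ equals the mean of $g_h$ on $J$,
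$$\sum_{i\in J}(g_h-g_{h+1})_i^2\le\sum_{i\in J}(g_h)_i^2\le m\min\{1,3^ru\}.$$
Take $x=3^ru$. We have $\log(4/u)=r\log3+\log(4/x)$, and $\min\{1,x\}\log(4/x)\le\log4$ for all $x>0$. Therefore $\min\{1,3^ru\}\log(4/u)\le r\log12\le3r$. The last display is then at most
$$\frac{3rm}{\log(4/u)}\le3rf_J^2\le12\cdot4^hr.$$
Summing over $J$ proves \eqref{eq:energy}.

\paragraph{Step 3: summation.} Let $h^*$ be the first $h$ with $|T_h|\le z$. For $h<h^*$, apply \eqref{eq:bern} with $T=T_h$ and use \eqref{eq:energy}:
$$|X(g_h-g_{h+1})|\le52\cdot2^h|T_h|+40|T_h|\le92\cdot2^h|T_h|.$$
Moreover, $\sum_h2^h|T_h|\le\sum_I\sum_{h:2^h<f_I}2^h\le2\Phi(D)$. Since $\|g_{h^*}\|_2^2\le|D|$, inequality \eqref{eq:bern} also gives $|X(g_{h^*})|\le13\sqrt{z|D|}+40z$. Adding these bounds yields $|X(\mathbb I_D)|\le184\,\Phi(D)+13\sqrt{z|D|}+40z$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:proper}}

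\begin{proof}[Proof of Theorem \ref{thm:main}]
The running time follows from Proposition~\ref{prop:order}. Given the first half of the data, the scores $q(Y_{n+1}),\dots,q(Y_{2n+1})$ are exchangeable, which gives part 1.

\paragraph{The event.} Write $Y_i=Q(U_i)$ for $i\le n$, where $Q$ is the quantile function of $P$ and the $U_i$ are independent and uniform on $(0,1)$. This representation allows $P$ to have atoms. Put
$$\tau=1-(U_{(n)}-U_{(1)}),\qquad p_i=\frac{U_{(i+1)}-U_{(i)}}{1-\tau}\quad(i\in[N]).$$
Then $p$ is uniform on the simplex. Since $Q$ maps $[U_{(i)},U_{(i+1)}]$ into $J_i$,
\begin{equation}\label{eq:mass}
P\Big(\bigcup_{i\notin D}J_i\Big)\ge1-\tau-p(D)\qquad\text{for all }D\subset[N].
\end{equation}
Let $\Psi$ be the CDF of $q(Y_{2n+1})$ given the first half. We may write $q(Y_{n+i})=\Psi^{-1}(V_i)$ with independent uniform variables $V_i$, so that $q_r=\Psi^{-1}(V_{(r)})$.

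Let $z=\log(4/\delta)$. We work on the event where Theorem~\ref{thm:dev} holds for $p$, where it holds for the $n+1$ spacings of $V_1,\dots,V_n$, and where $\tau\le2z/n$. Each of $U_{(1)}$ and $1-U_{(n)}$ exceeds $z/n$ with probability at most $e^{-z}$. So the event has probability at least $1-4e^{-z}=1-\delta$. It does not depend on $k$ or $\alpha$.

\paragraph{Basic estimates.} Fix $k$ and $\alpha$. If $C_0\rho_k>\alpha$, the benchmark is infinite, so assume $C_0\rho_k\le\alpha$. Put
$$M=n\alpha,\qquad\Lambda=k\log(e/\alpha)+z,\qquad R=\sqrt{M\Lambda}.$$
Then $R\le2n\rho_k\le2M/C_0$, and hence $1\le\Lambda\le R\le M$ for $C_0\ge2$. The implied constants below do not depend on $C_0$, which we take large enough. We will use twice that
\begin{equation}\label{eq:absorb}
x\le M+O\big(R(1+x/M)\big)\quad\text{implies}\quad x\le2M,
\end{equation}
which holds because $R/M\le2/C_0$.

Suppose that $D$ or its complement has at most $k$ runs. Apply Lemma~\ref{lem:size} with $m=M+|D|$, noting that $\log(e+(n+1)/m)\le2\log(e/\alpha)$, and then apply Theorem~\ref{thm:dev}. This gives
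\begin{equation}\label{eq:few}
\Phi(D)\lesssim R(1+|D|/M),\qquad\big|Np(D)-|D|\big|\lesssim R(1+|D|/M).
\end{equation}
In particular, $K\lesssim R$. The same bounds hold for the spacings of the $V_i$. Taking $D=[r]$ there, with $r=\lfloor(n+1)\alpha\rfloor\in[1,2M]$, gives $|V_{(r)}-\alpha|\lesssim R/n$. Thus
\begin{equation}\label{eq:cal}
|V_{(r)}-\alpha|\le C_0\rho_k/4.
\end{equation}

Next consider the splitting defect. A node contributes to it only if it meets both $G_1$ and $G_2$. Such a node contains $\max G_1$, so there is at most one at each depth. Concavity and symmetry give $|\phi_I(x+y)-\phi_I(x)|\le\phi_I(y)$, so the node contributes at most $400\,\phi_I(|G_1\cap I|)$. By Lemma~\ref{lem:size} with $m=M+j$,
\begin{equation}\label{eq:defect}
\Delta(j)\lesssim R(1+j/M).
\end{equation}

\paragraph{Discretizing a competitor.} Let $\beta=\alpha-C_0\rho_k$, and take any $C\in\calC_k$ with $P(C)\ge1-\beta$. The preimages under $Q$ of the components of $C$ are at most $k$ disjoint intervals, of total length $P(C)$. Let $H$ be the set of $i$ for which $[U_{(i)},U_{(i+1)}]$ is contained in none of these intervals. Let $H_0\subset H$ be the set of $i$ for which it meets none of them.

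The complements of $H$ and $H_0$ each have at most $k$ runs. For $i\in H\setminus H_0$, the interval $[U_{(i)},U_{(i+1)}]$ contains one of at most $2k$ endpoints, so $|H\setminus H_0|\le4k$. For $i\notin H$ we have $J_i\subset C$, so
\begin{equation}\label{eq:volH}
\ell([N]\setminus H)\le\vol(C).
\end{equation}
Also $(1-\tau)p(H_0)\le\beta$, and hence $Np(H_0)\le n(\beta+\tau)\le n\beta+2z$. By \eqref{eq:few} and \eqref{eq:absorb}, we get first $|H_0|\le2M$ and then $|H_0|\le n\beta+O(R)$. Applying \eqref{eq:few} to $H$ gives
\begin{equation}\label{eq:costH}
|H|\le c(H)\le n\beta+O(R).
\end{equation}

\paragraph{Comparing with the order.} Let $j$ be the index that Proposition~\ref{prop:order} provides for $H$. By \eqref{eq:volH}, $\vol(S_j)=\ell([N]\setminus D_j)\le\vol(C)$. By \eqref{eq:defect} and \eqref{eq:costH},
$$j\le c(D_j)\le n\beta+O\big(R(1+j/M)\big).$$
So $j\le2M$ by \eqref{eq:absorb}, and $c(D_j)\le n\beta+O(R)$. The set $D_j$ may have many runs, but its cost already includes its penalty. Theorem~\ref{thm:dev} therefore gives
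$$Np(D_j)\le c(D_j)+13\sqrt{zj}+40z\le n\beta+O(R).$$
Using $np(D_j)\le Np(D_j)+1$ together with \eqref{eq:mass} and \eqref{eq:cal}, we obtain
$$\Psi(j)=P(S_j^c)\le\beta+O(R/n)<\alpha-C_0\rho_k/4\le V_{(r)}.$$
Hence $q_r>j$, so $\hC_\alpha\subset S_j$ and $\vol(\hC_\alpha)\le\vol(C)$. Taking the infimum over $C$ and $k$ proves part 2.

Finally, $P(\hC_\alpha^c)$ is the left limit of $\Psi$ at $q_r=\Psi^{-1}(V_{(r)})$, which is at most $V_{(r)}$. Part 3 follows from \eqref{eq:cal} with $k=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proper}]
If $C_0\rho_k>\alpha$, output $\R$. Otherwise, let $D$ maximize $\ell(D)$ subject to $|D|\le n(\alpha-C_0\rho_k/2)$ and to $[N]\setminus D$ having at most $k$ runs. Dynamic programming finds $D$ in $O(kn^2)$ time. Its state records the position, the number of deleted cells, the number of runs kept, and whether the current cell is kept.

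Use the indicator of $S=\bigcup_{i\notin D}J_i$ as the score. The split conformal set is $S$ or $\R$, so it lies in $\calC_k$, and it has marginal coverage. Work on the event of the previous proof, defined for this score. For every competitor $C$, the set $H$ is feasible by \eqref{eq:costH}, so $\vol(S)\le\vol(C)$ by \eqref{eq:volH}. By \eqref{eq:mass}, \eqref{eq:few} and \eqref{eq:cal},
$$P(S^c)\le\alpha-C_0\rho_k/2+O(R/n)<V_{(r)}.$$
Hence $q_r=1$ and the output is $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sup}}

Let $\lambda=L\eta/k$. Since $\runs(D)=|D|-|\{i:i,i+1\in D\}|$, the cost is submodular, with $K=\lambda+2$. At most one adjacent pair joins $G_1$ to $G_2$, so $\Delta(j)\le\lambda$. Proposition~\ref{prop:order} gives the running time. Part 1 holds because $\hC_\alpha(x)$ contains the usual split conformal set.

\paragraph{Conditional coverage.} Fix a good $x$, and drop it from the notation for $D_j$, $S_j$ and $u_j$. The set $S_j$ has at most $\runs(D_j)+1$ components. It is therefore a disjoint union of at most $1+\runs(D_j)/k$ members of $\calC_k$. Since $\widehat F_x(S_j)\ge(N-j)/L$,
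$$F_x(S_j^c)\le\frac{j+2}{L}+\eta\Big(1+\frac{\runs(D_j)}{k}\Big)=u_j+\eta.$$
The set $\{y:q(y,x)\le u\}$ is either empty or equal to $S_j^c$ for the largest $j$ with $u_j\le u$. So its $F_x$-probability is at most $u+\eta$ for every $u\ge0$. Taking $u=\alpha$ proves part 2.

\paragraph{Volume.} Averaging over $x$ shows that the CDF $\Psi$ of the score satisfies $\Psi(u)\le u+2\eta$ for $u\ge0$. Write $q_r=\Psi^{-1}(V_{(r)})$ as before. Then $V_{(r)}\le\Psi(q_r)\le q_r+2\eta$. By \eqref{eq:cal} with $k=1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:thr}
\min\{\alpha,q_{\lfloor(n+1)\alpha\rfloor}\}>\alpha-2\eta-C_0\rho_1\quad\text{for all $\alpha$ with }C_0\rho_1\le\alpha.
\end{equation}
For the other values of $\alpha$ the benchmark is infinite.

Let $1-\beta$ be the coverage level in part 3, let $x$ be good, and take $C\in\calC_k$ with $F_x(C)\ge1-\beta$. The preimages of its components under the quantile function of $\widehat F_x$ are at most $k$ intervals in $(0,1)$, of total length at least $1-\beta-\eta$. Let $H$ be the set of $i\in[N]$ for which $[i/L,(i+1)/L]$ is contained in none of them. An interval of length $w$ contains at least $Lw-2$ of these grid intervals. Hence
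$$|H|+2\le L(\beta+\eta)+2k,\qquad\runs(H)\le k+1,\qquad\ell([N]\setminus H)\le\vol(C).$$
Proposition~\ref{prop:order} gives a $j$ with $\vol(S_j)\le\vol(C)$ and
$$u_j\le\beta+\eta+\frac{2k+2+(k+3)\lambda}{L}=\alpha-2\eta-C_0\rho_1.$$
Every $y\notin S_j$ has $q(y,x)\le u_j$, so \eqref{eq:thr} implies $\hC_\alpha(x)\subset S_j$. Taking the infimum over $C$ completes the proof. \qed

\subsection{Proofs of Proposition \ref{prop:order} and Lemma \ref{lem:size}}

\begin{proof}[Proof of Proposition \ref{prop:order} (approximation)]
Write $F_s=c-s\,\ell$. Let $s<s'$, $A=D(s)$ and $A'=D(s')$. Submodularity gives
$$F_s(A\cap A')+F_{s'}(A\cup A')\le F_s(A)+F_{s'}(A')-(s'-s)\,\ell(A\setminus A').$$
So $A\cap A'$ minimizes $F_s$, and hence $D(s)\subset D(s')$. Clearly $D(0)=\emptyset$.

Adding one cell raises $c$ by at most $K-1$, so $i\in D(s)$ whenever $s\ell_i\ge K$. In particular, every cell of positive length enters by $s_\nu$. If such a cell $i$ enters at $s_t$, then $s_{t-1}<K/\ell_i$. The gap between knots that contains $[s_{t-1},s_t]$ then lies in $[0,K/\ell_i]$, which gives $(s_t-s_{t-1})\ell_i\le1/N$.

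Given $H$, let $j$ be the least index with $\ell(D_j)\ge\ell(H)$. If $j=0$, we are done. Otherwise the $j$th cell has positive length and enters at some $s_t$. Put $A=D(s_{t-1})$, $G=D(s_t)\setminus A$, $F=F_{s_t}$ and $F^*=\min F=F(A\cup G)$. By the tie-breaking rule, $D_{j-1}=A\cup G_1$, where $G_1\subset G$ lies to the left of $G_2=G\setminus G_1$. Optimality of $A$ at $s_{t-1}$ gives
$$F(A)\le F^*+(s_t-s_{t-1})\,\ell(G)\le F^*+1.$$
Since $\ell$ is additive and $F(A\cup G_2)\ge F^*$,
$$F(D_{j-1})\le F(A)+F(A\cup G)-F(A\cup G_2)+\Delta(j)\le F^*+1+\Delta(j)\le F(H)+1+\Delta(j).$$
As $\ell(D_{j-1})<\ell(H)$, it follows that $c(D_{j-1})\le c(H)+1+\Delta(j)$. Adding the $j$th cell costs at most $K-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order} (running time)]
For both costs the grid has $N^{O(1)}$ points. It is not stored: once the knots are sorted, any $s_t$ can be computed in constant time. Add a formal index $\nu+1$ whose set is $[N]$, and bisect the index range recursively.

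A subproblem consists of two indices whose sets are $A$ and $A\cup G$. It is finished if $G$ is empty or the indices are consecutive. Otherwise, by monotonicity, the set at the middle grid point $s$ is $A\cup Z$, where $Z\subset G$ is the minimizer of $F_s(A\cup Z)$ of least cardinality. The recursion has $O(\log N)$ rounds, and the sets $G$ within a round are disjoint. It suffices to solve a subproblem in $O(|G|)$ time for the run penalty and in $O(|G|\log N)$ time for the tree penalty.

For the run penalty, scan $G$ from left to right with a two-state dynamic program, breaking ties by cardinality. This needs only the membership in $A$ of the neighbors of cells of $G$, which is passed down the recursion.

For the tree penalty, only the $O(|G|\log N)$ nodes that meet $G$ matter, and their counts $|A\cap I|$ are passed down the recursion. Up to a constant, the objective is
$$\sum_{i\in Z}(1-s\ell_i)+\sum_I\chi_I(|Z\cap I|),\qquad\chi_I(x)=200\,\phi_I(|A\cap I|+x),$$
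and each $\chi_I$ is concave. Let $v_I(x)$ be the minimum of the terms belonging to $I$ and its descendants, over $Z\subset G\cap I$ with $|Z|=x$. Then $v_I=w_I+\chi_I$, where $w_I$ is the min-plus convolution of the functions of the two children. We compute only the lower convex hull of each $v_I$, from the leaves upward.

The lower convex hull $\bar w_I$ of $w_I$ is obtained by merging the sorted slopes of the children's hulls. Each of its vertices is a sum of two vertices of those hulls, and $\bar w_I=w_I$ there. Between consecutive vertices, $\bar w_I+\chi_I$ is concave, so it lies above its chord, and it is at most $v_I$. Hence the hull of $v_I$ is the lower hull of the points $(x,\bar w_I(x)+\chi_I(x))$, with $x$ ranging over the vertices of $\bar w_I$.

These points are already sorted, so node $I$ takes $O(|G\cap I|)$ time, and the total is $O(|G|\log N)$. The leftmost minimizer at the root is a vertex of its hull, and backtracking from it gives $Z$.
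\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
By symmetry we may assume $x_I\le|I|/2$. Put $\mathcal L=\log(e+N/m)$, $b_d=N2^{-d}$ and $r_d=\min\{2^d,2k\}$. Nodes at depth $d$ have size $\lfloor b_d\rfloor$ or $\lceil b_d\rceil$. So internal nodes occur only when $2^d<N$, and they satisfy $b_d/2\le|I|\le2b_d$.

The constant terms of the $\phi_I$ contribute at most
$$\sum_{d:2^d<N}r_d\lesssim k\log(e+N/k)\le k\mathcal L+k\log(1+m/k)\le k\mathcal L+\sqrt{km}.$$

For the other terms, set $\psi(0)=0$ and $\psi(u)=\psi(1/2)$ for $u>1/2$. Then $\psi$ is concave and nondecreasing, and $\psi(u)\le\min\{\sqrt u,1\}$. By Jensen's inequality, depth $d$ contributes
$$\sum_{I\text{ at depth }d}\sqrt{|I|}\,\psi(x_I/|I|)\le\sqrt{2b_d}\;r_d\,\psi(a_d)=2\sqrt{mr_d}\;\frac{\psi(a_d)}{\sqrt{a_d}},\qquad a_d=\frac{2m}{r_db_d}.$$
The depths with $2^d\le2k$ contribute at most $\sum_{2^d\le2k}2\sqrt{m2^d}\lesssim\sqrt{km}$.

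At the remaining depths, $r_d=2k$, and $a_d$ exceeds $2m/N$ and doubles with $d$. There are $O(\mathcal L)$ such depths with $a_d\le1/2$. At the $i$th of them counted from the deepest, $\psi(a_d)/\sqrt{a_d}=(\log(4/a_d))^{-1/2}\lesssim i^{-1/2}$. Together they contribute $O(\sqrt{km\mathcal L})$. When $a_d>1/2$, we have $\psi(a_d)/\sqrt{a_d}\le a_d^{-1/2}$, and the geometric sum contributes $O(\sqrt{km})$.

For the last assertion, take $x_I=\min\{|D\cap I|,|I\setminus D|\}$. A node with $x_I>0$ contains a pair $\{i,i+1\}$ with exactly one element in $D$, and there are at most $2k$ such pairs.
\end{proof}

\end{document}
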